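\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KT}{\operatorname{KT-dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\problembox}[3]{\begin{center}\fbox{\begin{minipage}{.95\linewidth}
\textbf{Problem name:} \textsc{#1}\\ \textbf{Given:} #2\\ \textbf{Output:} #3
\end{minipage}}\end{center}}

\title{Diverse Completion of an Ordering and Kemeny Aggregation:\\
A Short Proof by Sorting and Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking procedure is often more useful if it offers several good rankings that
differ from each other. Arrighi, Fernau, Lokshtanov, de Oliveira Oliveira and Wolf
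(IJCAI 2021) considered the search for $r$ linear extensions of a partial order,
each within $\delta$ of the minimum cost, with pairwise Kendall-Tau distances at
least $s$ and total distance at least $d$. They proved it fixed-parameter tractable
in $r$, $\delta$, $s$ and the pathwidth $w$ of the cocomparability graph.

We give a short, elementary proof that builds no decomposition. Sort the elements
by the number of elements below them and insert them one at a time. Each new
element lands ahead of at most $4w$ old ones, so it suffices to remember the last
$4w$ entries of each list. In the same input model we obtain the original running
time, without its factor $d$. As in the original proof, this solves diverse Kemeny
rank aggregation over rankings that respect the unanimous preferences of the $m$
voters. Over arbitrary rankings, we obtain the bound with
$w+\lfloor\delta/m\rfloor$ in place of $w$. The same sorting step gives a short
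proof of their sub-exponential algorithm for Positive Completion of an Ordering.
\end{abstract}

\section{Introduction}

An objective function rarely captures everything that its user cares about. This is
the reason to ask for a short list of good, mutually different solutions instead of
a single optimal one. Such a list is described by its length $r$, by the amount
$\delta$ by which a solution may exceed the optimal cost (the \emph{imperfection}),
and by a lower bound $s$ on the distance between two solutions (the
\emph{scatteredness}). Its \emph{diversity} is the sum of all pairwise distances.

Arrighi et al.~\cite{AFLOW} studied this question for Kemeny's
rule~\cite{Kemeny}, which selects a ranking that disagrees as little as possible
with a list of votes. They worked with the more general problem \textsc{Completion
of an Ordering} (CO), which asks for a cheap linear extension of a partial order.
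Suppose that the order has $n$ elements, its cocomparability graph has pathwidth
$w$, and ordering a pair costs at most $m$. Their main
theorem~\cite[Theorem~14]{AFLOW} decides whether diversity $d$ can be reached in
time
\begin{equation}\label{eq:old}
 O\bigl((w!\cdot\delta)^{O(r)}\cdot s^{r^2}\cdot d\cdot n\cdot\log(n^2m)\bigr).
\end{equation}
Their result on Kemeny rankings is derived from it.

That proof first builds a path decomposition consistent with the order. This takes
an approximation algorithm for treewidth~\cite{BDDFLP}, a minimal triangulation,
the theorem of Habib and M\"ohring~\cite{HM} that such a triangulation is an
interval graph, and an ordering of its maximal cliques. Four further lemmas then
translate between solutions and sequences of compatible states on the bags.

\subsection{Our Contribution}

We prove the theorem in three short steps. Apart from sorting and greedy coloring,
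the proof uses no outside result.
\begin{enumerate}
\item If the elements are sorted by the number of elements below them, then each is
incomparable with at most $4w$ earlier ones (Lemma~\ref{lem:sort}).
\item Inserting the elements in this order turns linear extensions into the paths
of a narrow layered graph. Cost and Kendall-Tau distance both become sums over arcs
(Lemma~\ref{lem:encode}).
\item Diverse cheap paths in such a graph are found by a single sweep
(Lemma~\ref{lem:sweep}).
\end{enumerate}
The resulting algorithm (Theorem~\ref{thm:main}) maximizes the diversity in time
\begin{equation}\label{eq:new}
 \bigl((w+2)!\cdot(\delta+1)\bigr)^{O(r)}\cdot s^{r^2}\cdot n\cdot\log(n^2m).
\end{equation}
Whenever $w!\cdot\delta\ge2$, this is \eqref{eq:old} without the factor $d$. The
shifts in $w$ and $\delta$ only serve to cover the remaining cases, where the base
in \eqref{eq:old} degenerates to $0$ or $1$. Both bounds assume that the
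cocomparability graph is given and that the order and the costs can be looked up
(see Section~\ref{sec:prelim}).

The application to Kemeny rankings needs a comment. Corollary~15 of~\cite{AFLOW} is
worded for arbitrary rankings, but its proof searches only among rankings that
respect every preference shared by all $m$ voters. For these rankings we prove the
bound \eqref{eq:new}. If $\delta<m$, no other ranking is good enough, so nothing is
lost. If $\delta\ge m$, other rankings can qualify. We cover them too, with
$w+\lfloor\delta/m\rfloor$ in place of $w$ (Corollary~\ref{cor:kra}). The
unrestricted problem is therefore fixed-parameter tractable in $w,r,\delta,s$, as
announced in~\cite{AFLOW}. For unrestricted rankings with $\delta\ge m$ we do not
obtain the polynomial dependence on $\delta$ shown in \eqref{eq:old}, and the
argument of~\cite{AFLOW} does not cover that case.

Finally, the first step also yields the other algorithm of~\cite{AFLOW}: if all
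incomparable pairs have positive costs, then CO with budget $k$ can be solved in
time $2^{O(\sqrt k)}n^{O(1)}$ (Theorem~\ref{thm:pco}). The original proof uses a
treewidth bound for graphs without long induced cycles~\cite{CPPT}, which we do not
need.

\subsection{Related Work}

The closest work is~\cite{AFLOW}, which builds on the single-solution algorithm
of~\cite{AFOW}. We know of no other proof of its main theorem. De, Mittal, Dey and
Misra~\cite{DMDM} study the related task of finding distinct Kemeny rankings,
without a diversity objective. For near-optimal rankings they explicitly require
that unanimous preferences be respected.

Several of our ingredients are known. From~\cite{AFLOW} we keep the ideas of
remembering only the end of a partial ranking and of measuring its cost against the
cheapest one with the same end. Running $r$ copies of a dynamic program side by
side is the method of Baste et al.~\cite{Baste}. Our third step is a weighted
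variant of the algorithm of Shida et al.~\cite{Shida} for diverse paths in a
labeled acyclic graph, which also stores truncated pairwise distances. Describing a
permutation by successive insertions is the classical inversion
table~\cite[Section~5.1.1]{Knuth}.

The simplification comes from the first two steps. The existence of an ordering as
in the first step can be read off from~\cite{HM}. Our point is that sorting finds
one and a count of pairs proves it. In a similar spirit,
Pilipczuk~\cite{Pilipczuk} used degree orderings to simplify algorithms for the
width parameters of semi-complete digraphs.

The recurrence over down-sets in Section~\ref{sec:pco} is classical~\cite{SB}.
Sub-exponential algorithms that count the possible prefixes of an ordering appear,
for example, in~\cite{FP,KT}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\rho$ is a partial order on a set $C$ of $n\ge2$ elements. We write
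$x\le y$ for $(x,y)\in\rho$, and say that $x$ is \emph{below} $y$, and $y$ is
\emph{above} $x$, if $x<y$. The \emph{cocomparability graph} $G_\rho$ has vertex
set $C$ and joins two elements if they are incomparable. Linear orders are written
as lists. An \emph{extension of $S\subseteq C$} is a list of $S$ in which $x$
precedes $y$ whenever $x<y$. The extensions of $C$ are the linear extensions of
$\rho$.

A \emph{path decomposition} of a graph is a sequence of vertex sets, called bags,
such that each vertex lies in a nonempty interval of bags and each edge lies within
some bag. The \emph{pathwidth} is the least $w$ for which there is such a sequence
with all bags of size at most $w+1$. A graph is \emph{$w$-degenerate} if every
nonempty subgraph has a vertex of degree at most $w$.

A graph of pathwidth $w$ is $w$-degenerate: in any subgraph, a vertex whose last
bag comes earliest has all its neighbors in that bag. This is the only property of
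pathwidth that we use. If $G_\rho$ is $w$-degenerate, then the following hold.
\begin{itemize}
\item[(D1)] A set of pairwise incomparable elements has size at most $w+1$.
\item[(D2)] If every element of $X$ is incomparable with every element of $Y$, then
$\min(|X|,|Y|)\le w$.
\item[(D3)] If a nonempty set $A$ contains at most $h|A|$ comparable pairs of
distinct elements, then $|A|\le2(h+w)+1$.
\end{itemize}
The first two hold because $K_{w+2}$ and $K_{w+1,w+1}$ have minimum degree $w+1$.
For the third, repeatedly deleting a vertex of minimum degree shows that $A$ spans
at most $w|A|$ edges, so $\binom{|A|}{2}\le(h+w)|A|$.

\paragraph{Input model.}
The bound \eqref{eq:old} can be smaller than the size of the relation $\rho$, so it
presupposes a prepared input. Indeed, the algorithm of~\cite{AFLOW} starts from the
graph $G_\rho$. We likewise assume adjacency lists for $G_\rho$ and random access
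to tables for $\rho$ and the costs. Elements and pointers fit into a machine word,
and adding or comparing costs and diversities is charged by bit length. Building
$G_\rho$ from the table for $\rho$ would add $O(n^2)$ operations, and building the
tables from $m$ votes would add $O(mn^2)$. The value of $w$ need not be known.

\section{The Kemeny Rank Aggregation Problem}\label{sec:kra}

A \emph{vote} is a partial order on $C$, and a \emph{ranking} is a linear order on
$C$. The \emph{Kendall-Tau distance} $\KT(\pi,\pi')$ is the number of pairs of
distinct elements that $\pi$ and $\pi'$ order in opposite ways. Given $m\ge1$
votes, the \emph{Kemeny score} of a ranking is the sum of its distances to the
votes. The \emph{unanimity order} is the intersection of the votes, and the
\emph{unanimity width} is the pathwidth of its cocomparability graph.

\paragraph{Diversity.}
We use the same terms for rankings, linear extensions and paths.

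\begin{definition}\label{def:best}
Fix integers $r,s\ge1$ and $\delta\ge0$. Consider a finite family of objects with a
cost and a distance, and let $\opt$ be the minimum cost. An $r$-tuple of objects is
\emph{feasible} if each member costs at most $\opt+\delta$ and any two members are
at distance at least $s$. Its \emph{diversity} is the sum of its $\binom r2$
pairwise distances. A \emph{best tuple} is a feasible tuple of maximum diversity.
\end{definition}

An algorithm that \emph{finds a best tuple} returns one together with its
diversity, or reports that no tuple is feasible. In particular, it decides whether
diversity $d$ can be reached, for any $d$. The assumption $s\ge1$ expresses that
the solutions are distinct, as in~\cite{AFLOW}.

\problembox{Diverse Kemeny Rank Aggregation (Diverse-KRA)}
{A list of $m$ votes on $C$, and integers $r,s,\delta$.}
{A best tuple of rankings, for the Kemeny score and the Kendall-Tau distance.}

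\section{Completion of an Ordering}\label{sec:co}

Let $\cc:C\times C\to\{0,\dots,m\}$, where $m\ge1$. The \emph{cost} of a list $\pi$
is
\[
 \cost(\pi)=\sum\bigl\{\cc(x,y)\ :\ x\text{ precedes }y\text{ in }\pi
 \text{ and }(x,y)\notin\rho\bigr\},
\]
with one term for each such pair. It is at most $n^2m$.

\problembox{Diverse Completion of an Ordering (Diverse-CO)}
{A partial order $\rho$ on $C$, costs $\cc$, and integers $r,s,\delta$.}
{A best tuple of linear extensions of $\rho$, for this cost and the Kendall-Tau
distance.}

\paragraph{From votes to costs.}
Given $m$ votes, let $\rho$ be their unanimity order and let $\cc(x,y)$ be the
number of votes that put $y$ strictly before $x$, as in~\cite{AFLOW}. Then
$\cc(x,y)=0$ for $(x,y)\in\rho$. Counting disagreements pair by pair shows that the
Kemeny score of every ranking $\pi$ equals $\cost(\pi)$.

\section{Diverse CO Parameterized by Pathwidth}\label{sec:main}

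Let $D(x)=\{y\in C:y\le x\}$. Number the elements $v_1,\dots,v_n$ by nondecreasing
$|D(x)|$, breaking ties arbitrarily, and put
\[
 V_t=\{v_1,\dots,v_t\},\qquad
 N_t=\{u\in V_{t-1}: u\text{ is incomparable with }v_t\}.
\]
Since $x<y$ implies $|D(x)|<|D(y)|$, \emph{every element of $V_{t-1}\setminus N_t$
is below $v_t$}.

\begin{lemma}\label{lem:sort}
If $G_\rho$ is $w$-degenerate, then $|N_t|\le4w$ for every $t$. The numbering and
the sets $N_t$ can be computed in time $O((w+1)\,n\log n)$.
\end{lemma}

\begin{proof}
Suppose that $N_t$ is nonempty, and let $u\in N_t$. Put $X=D(u)\setminus D(v_t)$
and $Y=D(v_t)\setminus D(u)$. As $u$ comes before $v_t$, we have $|X|\le|Y|$. Any
$x\in X$ and $y\in Y$ are incomparable, since $x\le y$ would give $x\le v_t$, and
$y\le x$ would give $y\le u$. Hence $|X|\le w$ by (D2). The set $X$ contains $u$
and all elements of $N_t$ below $u$, so there are at most $w-1$ of the latter. Thus
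$N_t$ contains at most $(w-1)|N_t|$ comparable pairs, and (D3) gives
$|N_t|\le4w-1$.

To compute the numbering, color $G_\rho$ greedily with at most $w+1$ colors, in the
reverse of the order obtained by repeatedly deleting a vertex of minimum degree.
This takes time linear in the size of $G_\rho$~\cite{MB}, which is $O((w+1)n)$.
Each color class is a chain of $\rho$; sort it. The set $D(x)$ meets each chain in
an initial segment, so $w+1$ binary searches give $|D(x)|$. Sort by these values
and read the sets $N_t$ from the adjacency lists.
\end{proof}

We now encode linear extensions as paths.

\begin{definition}
A \emph{layered graph} has layers of nodes $L_0,\dots,L_n$, where $L_0$ is a single
node, and each arc leads from one layer to the next. Each arc has a nonnegative
integer \emph{cost} and a \emph{label} $J\subseteq C$. Arcs leaving the same node
have labels of different sizes. A \emph{$t$-path} is a path from $L_0$ to $L_t$,
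and its cost is the sum of the costs of its arcs. The \emph{distance} between
$t$-paths with labels $J_1,\dots,J_t$ and $J'_1,\dots,J'_t$ is
$\sum_{i}|J_i\mathbin{\triangle}J'_i|$.
\end{definition}

\begin{lemma}\label{lem:encode}
If $G_\rho$ is $w$-degenerate, then in time $((w+2)!)^{O(1)}\,n\log(n^2m)$ one can
build a layered graph whose $n$-paths are in bijection with the linear extensions
of $\rho$, with costs and distances preserved. It has at most $(w+1)^{4w}$ nodes
per layer, and its labels have size at most $4w$.
\end{lemma}

\begin{proof}
Let $b=\max_t|N_t|\le4w$. The \emph{tail} of a list consists of its last $b$
entries, or of the whole list if it is shorter. Let $L_t$ be the set of tails of
extensions of $V_t$.

Every extension of $V_t$ arises in exactly one way as follows: take an extension of
$V_{t-1}$, choose a possibly empty suffix $J$ of it with all entries in $N_t$, and
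insert $v_t$ just before $J$. Conversely, each such insertion gives an extension of
$V_t$. Since $|J|\le b$, the possible choices of $J$ depend only on the old tail,
and the new tail depends only on the old tail and $J$. For each $T\in L_{t-1}$ and
each such suffix $J$ of $T$, add an arc from $T$ to the new tail. Its label is the
set of entries of $J$, and its cost is
\begin{equation}\label{eq:arc}
 \sum_{u\in J}\cc(v_t,u)+\sum_{u\in N_t\setminus J}\cc(u,v_t).
\end{equation}
By induction on $t$, the $t$-paths are in bijection with the extensions of $V_t$,
and each path ends at the tail of its extension.

An insertion does not change the relative order of the elements already present. So
the $t$-th label on the path of a linear extension $\pi$ is
\[
 J_t(\pi)=\{u\in V_{t-1}: v_t\text{ precedes }u\text{ in }\pi\}.
\]
Therefore \eqref{eq:arc} is the contribution to $\cost(\pi)$ of the pairs
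$\{u,v_t\}$ with $u\in V_{t-1}$. Also, $\pi$ and $\pi'$ disagree on such a pair
exactly when $u\in J_t(\pi)\mathbin{\triangle}J_t(\pi')$. Summing over $t$ shows
that costs and distances are preserved.

To count the nodes, read a tail in $L_t$ from right to left. Each entry is a
maximal element of the part of $V_t$ not yet read, so by (D1) there are at most
$w+1$ choices for it. Hence $|L_t|\le(w+1)^{4w}=((w+2)!)^{O(1)}$. Starting from the
empty list, we generate each layer from the previous one and merge equal tails.
Together with Lemma~\ref{lem:sort}, this gives the stated time.
\end{proof}

The last step does not refer to the partial order.

\begin{lemma}\label{lem:sweep}
Consider a layered graph with at least one $n$-path, at most $W$ nodes per layer,
labels of size at most $\ell$, and path costs at most $n^2m$. A best tuple of
$n$-paths can be found in time
\[
 \bigl(W(\ell+2)(\delta+1)\bigr)^{O(r)}\cdot s^{r^2}\cdot n\cdot\log(n^2m).
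\]
\end{lemma}

\begin{proof}
Layer by layer, compute the minimum cost $f(T)$ of a path from $L_0$ to each node
$T$. This also gives $\opt$. Call a path from $L_0$ to $T$ \emph{cheap} if it costs
at most $f(T)+\delta$. Every prefix of an $n$-path of cost at most $\opt+\delta$ is
cheap, since otherwise replacing that prefix would give an $n$-path of cost less
than $\opt$.

The \emph{signature} of an $r$-tuple of $t$-paths records the end node and the cost
of each path, and the value $\min(s,\text{distance})$ for each pair of paths. For
each $t$, tuples of cheap paths have at most
\[
 M=\bigl(W(\delta+1)\bigr)^r(s+1)^{\binom r2}
\]
signatures. Let $Q_0$ contain just the tuple of empty paths. To form $Q_t$, extend
each tuple in $Q_{t-1}$ in all possible ways by one arc per path. Discard the
tuples containing a path that is not cheap. Of those that remain, keep one of
maximum diversity for each signature. At the end, return a most diverse feasible
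tuple in $Q_n$, if there is one. Feasibility can be read from the signature.

\emph{Correctness.} Suppose that a feasible tuple exists. We show by induction that
each $Q_t$ contains the length-$t$ prefix of some best tuple; the case $t=n$ then
proves correctness. The case $t=0$ is clear. Let $P$ be a best tuple whose prefix
of length $t-1$ lies in $Q_{t-1}$. Its prefix of length $t$ is generated and
consists of cheap paths. So $Q_t$ contains a tuple with the same signature and at
least the same diversity. Substitute this tuple for the prefix of $P$. The end
nodes agree, so we get $n$-paths again, and their costs are unchanged. Their
truncated distances are unchanged too, because
$\min(s,x+y)=\min(s,\min(s,x)+y)$ for $y\ge0$. Their diversity has not decreased,
because it is a sum over the layers. The result is a best tuple with its prefix
in $Q_t$.

\emph{Running time.} Store $Q_t$ in an array indexed by signatures, with costs
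written as offsets from $f$. An entry holds the diversity, the last $r$ arcs, and a
pointer to the entry that was extended. In each layer there are at most
$M(\ell+1)^r$ extended tuples, and each is processed in time
$(r+\ell+1)^{O(1)}\log(n^2m)$. If $s\ge2$, then $(s+1)^{\binom r2}\le s^{r^2}$ and
the bound follows.

If $s=1$, we use a shorter signature to avoid the factor $2^{\binom r2}$. Call the
sequence of label sizes of a path its \emph{code}. The code determines the path, so
two paths have positive distance exactly when their codes differ. After permuting a
tuple, we may therefore replace the distance condition by the condition that the
$r$ codes increase strictly in lexicographic order. In the signature, replace the
truncated distances by the $r-1$ outcomes ($<$, $=$ or $>$) of comparing
consecutive codes. The outcome for two paths is determined by the outcome for their
prefixes and by their remaining arcs. Hence the same proof applies, with $3^{r-1}$
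in place of $(s+1)^{\binom r2}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho$ be a partial order on an $n$-element set $C$, let $w$ be the pathwidth
of $G_\rho$, and let $\cc:C\times C\to\{0,\dots,m\}$. Let $r,s\ge1$ and
$\delta\ge0$. In the input model of Section~\ref{sec:prelim}, a best tuple of
linear extensions of $\rho$ can be found in time
\[
 \bigl((w+2)!\cdot(\delta+1)\bigr)^{O(r)}\cdot s^{r^2}\cdot n\cdot\log(n^2m).
\]
In particular, within this time one can decide whether there are $r$ linear
extensions of cost at most $\opt+\delta$, with pairwise distances at least $s$ and
diversity at least $d$.
\end{theorem}

\begin{proof}
The graph $G_\rho$ is $w$-degenerate. Apply Lemma~\ref{lem:sweep}, with
$W=(w+1)^{4w}$ and $\ell=4w$, to the graph of Lemma~\ref{lem:encode}. Recover the
linear extensions by performing the insertions along the $r$ paths.
\end{proof}

If repeated solutions are allowed ($s=0$), we omit the distances from the signature
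and get the same bound as for $s=1$.

\paragraph{Consequences for Kemeny rankings.}
From now until the end of this section, $\rho$ and $\cc$ come from $m$ votes as in
Section~\ref{sec:co}. A \emph{violation} in a list is a pair $x<y$ in which $y$
precedes $x$. A good ranking may have violations. For example, with two candidates,
one linear vote and $\delta=1$, both rankings qualify, although $\rho$ has only one
linear extension. The next lemma bounds their number. It is a quantitative form of
the familiar swap argument showing that Kemeny's rule respects unanimity (see,
e.g., \cite{BFGNR}).

\begin{lemma}\label{lem:violations}
A ranking whose Kemeny score is within $\delta$ of the minimum has at most
$\lfloor\delta/m\rfloor$ violations. In particular, every ranking of minimum score
is a linear extension of $\rho$.
\end{lemma}

\begin{proof}
Choose a violation $x<y$ with the fewest entries between $y$ and $x$. For an entry
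$z$ between them, neither $z<y$ nor $x<z$ holds, by the choice of the pair. By
transitivity, neither $z<x$ nor $y<z$ holds. So swapping $x$ and $y$ removes
exactly one violation and creates none.

The swap saves $m$ on the pair $\{x,y\}$. For each $z$ between them, it replaces
$\cc(y,z)+\cc(z,x)$ by $\cc(x,z)+\cc(z,y)$. Every vote is transitive and puts $x$
before $y$, so $\cc(x,z)\le\cc(y,z)$ and $\cc(z,y)\le\cc(z,x)$. The score thus
drops by at least $m$. Repeating the swap, we see that a ranking with $j$
violations exceeds the minimum score by at least $jm$.
\end{proof}

\begin{corollary}\label{cor:kra}
Consider $m$ votes of unanimity width $w$ on $n$ candidates, in the input model of
Section~\ref{sec:prelim}. Measure imperfection from the minimum Kemeny score over
all rankings, and let $q=\lfloor\delta/m\rfloor$.
\begin{enumerate}
\item[(a)] A best tuple among the rankings that extend the unanimity order can be
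found in time \eqref{eq:new}.
\item[(b)] A best tuple among all rankings can be found in time
\[
 \bigl((w+q+2)!\cdot(\delta+1)\bigr)^{O(r)}\cdot s^{r^2}\cdot n\cdot\log(n^2m).
\]
For $\delta<m$, this is again \eqref{eq:new}.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:main}, since by Lemma~\ref{lem:violations} the minimum
score is attained by a linear extension of $\rho$.

For (b), call a list \emph{admissible} if it has at most $q$ violations. By
Lemma~\ref{lem:violations}, it suffices to search among admissible rankings.
Deleting entries keeps a list admissible. Inserting $v_t$ before a suffix $J$ of a
list of $V_{t-1}$ creates exactly $|J\setminus N_t|$ violations, so $|J|\le b+q$ if
the result is admissible.

We can therefore repeat the construction of Lemma~\ref{lem:encode} with tails of
length $b+q$. A node of $L_t$ is now a pair consisting of the tail and the number
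of violations of an admissible list of $V_t$. It has one outgoing arc for each
suffix $J$ of its tail that keeps this number at most $q$ when the next element is
inserted. Labels and the costs \eqref{eq:arc} are as before. By the same argument,
the $n$-paths correspond to the admissible rankings, with costs and distances
preserved.

It remains to count the nodes. The last entry of an admissible list of a set $S$
has at most $q$ elements of $S$ above it. The set $A$ of all elements of $S$ with
this property contains at most $q|A|$ comparable pairs, so $|A|\le2(q+w)+1$ by
(D3). Reading tails from right to left gives
\[
 |L_t|\le(q+1)(2q+2w+1)^{4w+q}=((w+q+2)!)^{O(1)}.
\]
Now apply Lemma~\ref{lem:sweep} with $\ell=4w+q$.
\end{proof}

\section{A Sub-Exponential Algorithm for PCO}\label{sec:pco}

In \textsc{Positive Completion of an Ordering} (PCO), the costs are nonnegative
integers with $\cc(x,y)\ge1$ whenever $x$ and $y$ are incomparable. The question is
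whether some linear extension costs at most $k$. The following is Theorem~19
of~\cite{AFLOW}. Here we need only the tables for $\rho$ and $\cc$.

\begin{theorem}\label{thm:pco}
A PCO instance $(\rho,\cc,k)$ on $n$ elements can be solved in time
$n\cdot2^{O(\sqrt k)}+O(n^2\log(k+2))$.
\end{theorem}

\begin{proof}
In time $O(n^2\log(k+2))$, cap all costs at $k+1$, and compute $G_\rho$ and the
numbering $v_1,\dots,v_n$ directly from the tables. Every edge of $G_\rho$ costs at
least $1$ in every linear extension, so we reject if there are more than $k$ edges.
A subgraph of minimum degree $h$ has at least $h(h+1)/2$ edges. Hence $G_\rho$ is
now $\lfloor\sqrt{2k}\rfloor$-degenerate, and Lemma~\ref{lem:sort} gives
$|N_t|\le4\sqrt{2k}$ for all $t$.

A \emph{down-set} is a set $I\subseteq C$ with $D(x)\subseteq I$ for all $x\in I$.
Let $g(I)$ be the minimum cost of an extension of $I$. Then $g(\emptyset)=0$, and
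choosing the last entry gives
\[
 g(I)=\min_{x\text{ maximal in }I}\Bigl(g(I\setminus\{x\})
 +\sum_{\substack{u\in I\\ u\text{ incomparable with }x}}\cc(u,x)\Bigr).
\]
If $v_t$ is the element of $I$ with the largest index, then
$V_t\setminus N_t\subseteq I\subseteq V_t$. So $I$ can be named by $t$ and the
subset $V_t\setminus I$ of $N_t$. There are at most $n\cdot2^{4\sqrt{2k}}$ such
names.

We compute $g(C)$ by the recurrence, storing each value under its name. Each
down-set takes time polynomial in $k$. Indeed, the maximal elements of $I$ are
those of $I\cap(N_t\cup\{v_t\})$, and each sum runs over at most $k$ neighbors in
$G_\rho$. The name of $I\setminus\{x\}$ is found by scanning $v_t,v_{t-1},\dots$
past at most $|N_t|+1$ missing elements. We accept if and only if $g(C)\le k$.
\end{proof}

\section{Conclusion}

Both algorithms of~\cite{AFLOW} follow from one observation: if a cocomparability
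graph is $w$-degenerate, then sorting by $|D(x)|$ leaves each element incomparable
with at most $4w$ earlier ones. After this step, standard dynamic programming
suffices, and no decomposition has to be built.

One question remains open here. When rankings may contradict unanimous preferences,
the bound in Corollary~\ref{cor:kra}(b) grows factorially with
$\lfloor\delta/m\rfloor$. We do not know whether, for fixed $w$ and $r$, the
dependence on $\delta$ can be made polynomial in that setting.

\end{document}
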